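# Quantum Boosting of Domain-Partitioning Hypotheses at the Hellinger Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain-partitioning weak learner splits the domain into $C$ cells and leaves the booster to decide how each cell votes. Bera, Bhatia, Chani and Chatterjee gave a quantum booster for such learners with complexity $\tilde O(\sqrt d\,CQ/\gamma^9)$ at constant error. Here $\gamma$ is the bias of the learner, $Q$ is its sample complexity, and $d$ is the VC-dimension of its hypotheses. The fastest previous quantum booster reaches error $\varepsilon$ in time $\tilde O(Q/(\gamma^4\sqrt\varepsilon))$, but it is not adaptive and requires binary hypotheses. Neither bound reflects the main classical advantage of partitions: RealBoost converges at a rate given by the Hellinger edge $\rho$, which ranges from $2\gamma^2$ up to $2\gamma$.

We give an adaptive quantum booster that retains this rate up to a factor arbitrarily close to $1$. From it we obtain a strong learner with query complexity
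$$\tilde O\!\left(\frac{\min\{Q,d\}+C}{\rho^{3/2}\sqrt\varepsilon}\right),$$
without knowledge of $\rho$. The dependence on the bias can therefore be as low as $\gamma^{-3/2}$. We also prove a black-box lower bound of $\tilde\Omega(C/(\rho^{3/2}\sqrt\varepsilon))$ queries, valid even when calls to the weak learner are free. Thus the joint dependence on the number of cells, the edge and the error is optimal up to logarithmic factors.

## 1 Introduction

Boosting builds an accurate classifier by running a weak learner on a sequence of reweighted training sets. Many weak learners, including decision trees and clustering methods, return a partition of the domain. Some cells may predict the label almost perfectly while others say nothing about it. A booster can exploit this by assigning a separate confidence to each cell.

Confidences create two difficulties for a quantum algorithm. They have to be estimated anew in every round, from weights that are too expensive to compute exactly. They also allow large weight updates, whereas the fastest quantum boosters take uniformly small steps. This paper overcomes both difficulties and determines the cost of learning the confidences.

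### 1.1 Related Work

Schapire and Singer [20] extended AdaBoost [14] to domain-partitioning hypotheses. Their algorithm, which we call RealBoost, has training error at most $\prod_t(1-\rho_t)$, where $\rho_t$ is the Hellinger edge of the $t$-th partition (see Section 2.2).

Arunachalam and Maity [4] gave a quantum version of AdaBoost. Izdebski and de Wolf [16] obtained a faster algorithm from SmoothBoost and asked about non-binary hypotheses. Bera et al. [6] addressed that question with QRealBoost. They also suggested that multidimensional amplitude estimation might reduce its dependence on $C$ exponentially. The best previous running time that we know is that of QuantumBoost, due to Abbas, Chen, Nguyen and de Wolf [1]. Lukianenko et al. [18] study a different question, the use of classical confidence-rated boosting on noisy quantum classifiers.

| Boosting algorithm | Time, up to logarithmic factors | Remarks |
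|---|---|---|
| AdaBoost [14] | $Q/\gamma^2+d/\gamma^4$ | classical, adaptive, binary |
| QAdaBoost [4] | $\sqrt d\,Q^{3/2}/\gamma^{11}$ | adaptive, binary |
| QSmoothBoost [16] | $Q/\gamma^4+\sqrt d/\gamma^5$ | non-adaptive, binary |
| QRealBoost [6] | $\sqrt d\,CQ/\gamma^9$ | adaptive, partitions |
| QuantumBoost [1] | $Q/\gamma^4$ | non-adaptive, binary |
| This work | $Q/\rho+(\min\{Q,d\}+C)/\rho^{3/2}$ | adaptive, partitions |

*Table 1. The cost of reaching constant error when the weak learner runs in time $Q$. The edge $\rho$ lies between order $\gamma^2$ and order $\gamma$.*

### 1.2 Our work

Throughout, $A$ is a quantum learner that uses $Q$ examples and outputs partitions with at most $C$ cells from a class of VC-dimension $d$. We write
$$k=\min\{Q,d\}+C.$$
The model is defined in Section 2. Time bounds include the preparation of examples for $A$ and exclude the running time of $A$ itself.

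**Theorem 1 (Complexity).** *Suppose that $A$ has edge $\rho$. There is a quantum algorithm, which is not given $\rho$, that with probability $1-\delta$ outputs a classifier of training error at most $\varepsilon$. It calls $A$ only $\tilde O(1/\rho)$ times. Its query complexity and time complexity are, respectively,*
$$\tilde O\!\left(\frac{k}{\rho^{3/2}\sqrt\varepsilon}\right)\qquad\text{and}\qquad \tilde O\!\left(\frac Q\rho+\frac{k}{\rho^{3/2}\sqrt\varepsilon}\right).$$
*A training set of $\tilde O(d/(\rho\varepsilon))$ independent examples suffices for generalization error $2\varepsilon$.*

For constant $C$, this improves the bound of [1] by at least a factor $1/\gamma$. When $\rho=\Theta(\gamma)$, the improvement is at least $\gamma^{-5/2}$. For example, decision stumps for a disjunction of $s$ variables have $\rho\ge1/(2s)$, while their bias can be as small as $1/(2s)$. The factor $s^4$ in [1], or $s^9$ in [6], then becomes $s^{3/2}$.

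The main component is an algorithm that we call DyadicBoost. Its guarantee requires no assumption on the edges.

**Theorem 2 (Convergence).** *Fix $\eta\in(0,1/2]$ and run DyadicBoost on $M$ examples with horizon $T$. Each round calls $A$ once. Let $\rho_t$ be the Hellinger edge of the partition returned in round $t$, under the distribution given to $A$. With probability at least $9/10$, the following hold for every $t\le T$.*

1. *The training error after $t$ rounds is at most $2\exp\big(-(1-\eta)\sum_{r\le t}\rho_r\big)$.*
2. *The first $t$ rounds use $\tilde O((M+kt)\sqrt t)$ queries and $\tilde O(Qt+(M+kt)\sqrt t)$ time.*

In particular, the training error is zero once $\sum_r\rho_r>\ln(2M)/(1-\eta)$. For $M\ge kt$, the query complexity is $\tilde O(M\sqrt t)$, compared with $Mt$ for RealBoost.

**Theorem 3 (Lower bound).** *There is a constant $c_*>0$ such that the following holds whenever $C\ge2$, $\rho,\varepsilon\le c_*$ and $C/\rho\ge c_*^{-1}\ln(1/\varepsilon)$. Suppose that a black-box quantum booster reaches error $\varepsilon$ with probability $2/3$ for every learner with $C$ cells and edge $\rho$. Then it makes*
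$$\tilde\Omega\!\left(\frac{C}{\rho^{3/2}\sqrt\varepsilon}\right)$$
*queries. This holds for learners with $Q=0$ and $d=\tilde O(C)$, however often the learner is called.*

Theorem 1 makes the dependence on $C$ additive. Theorem 3 shows that, in this model, it cannot be made sublinear.

### 1.3 Techniques

- **Noisy weights on dyadic blocks.** We update the weights over blocks of rounds, following the schedule of a Fenwick tree [12]. Each update is a sparse, unbiased quantum estimate. To remove bias we use a version of the randomized multilevel method of Rhee and Glynn [19], which Sidford and Zhang [21] applied to quantum mean estimation. Reusing approximate weights across rounds also underlies dynamic Gibbs sampling [7].

- **Controlling the noise.** The noise in a weight can be much larger than the edge, and later hypotheses depend on it. We show that shrinking later votes very slightly absorbs its effect. The argument combines a max-information bound in the style of Dwork et al. [10] with tempering, as used in density estimation [24].

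- **A confidence budget for each point.** Quantum summation is fast when the summands have a small sum of squares. RealBoost does not guarantee this at individual points. We enforce it by a random stopping rule, and add a quadratic term to the weights so that stopped examples are classified correctly. Freezing examples appears, for a different purpose, in martingale boosting [17].

- **The lower bound.** We hide the votes of the cells so that each query depends on them only through a small perturbation. The proof combines a purified oracle [23], a truncated expansion as in fractional-query simulation [9], and dimension counting [11].

## 2 Preliminaries

### 2.1 Quantum PAC learning

A training set is a list $S=((x_i,y_i))_{i\in[M]}$, where $y_i=c(x_i)\in\{\pm1\}$ for a target concept $c$. Training error refers to the uniform distribution on $S$. Generalization error refers to the distribution from which $S$ was drawn.

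When called on a distribution $D$, the learner $A$ receives $Q$ copies of $\sum_x\sqrt{D(x)}\,|x,c(x)\rangle$. It outputs the name of a hypothesis $h:\mathcal X\to[C]$ from a class $\mathcal H$, and keeps no state between calls. The parameter $d$ is the VC-dimension of the family of sets $h^{-1}(J)$ with $h\in\mathcal H$ and $J\subseteq[C]$.

A *query* is an application of $|h,x,z\rangle\mapsto|h,x,z\oplus h(x)\rangle$, or of the analogous oracle for $S$. As in [1, 16], the name of the hypothesis may be in superposition. Bera et al. count calls to a separate oracle for each hypothesis. Converting to that convention costs a factor $\tilde O(1/\rho)$, which still gives $\tilde O((Q+C)/\gamma^5)$ queries at constant error.

Time counts gates, queries and operations of a quantum random access memory (QRAM). An example or a name occupies one word. Unlike [1], we need writable QRAM for our time bounds. The query bounds do not need it. The notation $\tilde O$ hides polylogarithmic factors in all parameters and constants depending on $\eta$.

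### 2.2 Boosting with domain-partitioning hypotheses

Let $W_{j,b}=\Pr_D[h(x)=j,\ y=b]$. The *Hellinger edge* of $h$ is
$$\rho(h,D)=\sum_j\Big(\sqrt{W_{j,+}}-\sqrt{W_{j,-}}\Big)^2=1-2\sum_j\sqrt{W_{j,+}W_{j,-}}.$$
We say that $A$ *has edge $\rho$* if $\mathbb E\,\rho(h,D)\ge\rho$ for every target in the concept class and every $D$. The expectation is over the output of $A$.

For every $\varphi:[C]\to\mathbb R$, Cauchy–Schwarz gives
$$\big(\mathbb E_D[y\,\varphi(h(x))]\big)^2\le2\rho(h,D)\,\mathbb E_D[\varphi(h(x))^2].\tag{1}$$
If the best labelling of the cells has error $1/2-\gamma$, then $2\gamma=\sum_j|W_{j,+}-W_{j,-}|$. Hence $2\gamma^2\le\rho(h,D)\le2\gamma$. A learner that attains bias $\gamma$ with probability $2/3$ therefore has edge $4\gamma^2/3$.

For a disjunction of $s$ variables, some variable covers at least a $1/s$ fraction of the positive mass and none of the negative mass. Its edge is at least $1-\sqrt{1-1/s}\ge1/(2s)$, as stated above.

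The definition also covers real-valued hypotheses. Suppose that $g$ has $b$-bit fixed-point values and $\mathbb E_D[yg]\ge r\sqrt{\mathbb E_Dg^2}>0$. Round each nonzero $|g(x)|$ without bias to a neighbouring power of two, using one random threshold for all $x$ and keeping the sign. This produces $O(b)$ cells. By (1) and Jensen's inequality, their expected edge is at least $r^2/8$.

## 3 Quantum algorithm for boosting

Set $\eta_0=\eta/3$. Choose constants $L\in\mathbb N$ and $\lambda\in(0,1]$ such that
$$1/\cosh L\le\eta_0,\qquad 3\lambda z^2\le\eta_0\ln\cosh z\quad\text{for }|z|\le L.$$
Let $\Lambda\ge c_0\ln(2MTk)$ be an integer of logarithmic size, where $c_0$ is sufficiently large in terms of $\eta$. Put
$$\theta=1-1/\Lambda,\qquad m_t=\Lambda^7(M+kt).$$
Let $\mathcal G$ be the set of multiples of $1/(\Lambda T)$ in $[-L,L]$. Write $\ell(t)$ for the largest power of two dividing $t$, with $\ell(0)=\infty$, and $\nu(t)$ for the number of ones in the binary expansion of $t$. Note that $\theta^{\nu(t)}\ge1-\eta_0$ for $t\le T$.

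> **Algorithm 1: DyadicBoost**
>
> **Input:** the learner $A$, the training set $S$, and a horizon $T$.
>
> **Initialize:** Copy $S$ into memory, merge repeated examples, and let $u^0_i$ be the multiplicity of example $i$. Throughout, $D^t$ denotes the normalization of the table $u^t$.
>
> **For** $t=1,\dots,T$:
>
> 1. Call $A$ on $D^{t-1}$ to obtain $h_t$.
> 2. Choose a confidence in $\mathcal G$ for every cell of $h_t$ (Claim 5). Let $\beta_t(x)$ be the confidence of the cell containing $x$.
> 3. Draw $U_t$ uniformly from $[0,1]$. A point $x\in\mathcal X$ is *marked* in this round if $\beta_t(x)^2>L^2U_t$. It *retires* in the round $\tau(x)$ of its $\Lambda$-th mark. Find all unretired training examples that are marked, and update their counters. Halt if all have retired.
> 4. Compute $u^t$ by the procedure Reweight (Section 3.1.4).
>
> **Output after $t$ rounds:** the sign of
> $$F_t(x)=\sum_{r\le\min\{t,\tau(x)\}}\theta^{\nu(r-1)}\beta_r(x).$$

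We set $\tau(x)=\infty$ if $x$ never retires. The output is a deterministic classical classifier on all of $\mathcal X$, and it stays fixed if the algorithm halts.

We amplify the quantum subroutines so that all of them succeed with probability $0.99$. In the analysis, any incorrect answer is replaced by a correct one, so we never condition on their success. Arithmetic uses floating-point numbers with polylogarithmically many bits. Rounding adds only inverse-polynomial terms to the failure probabilities and to the exponents below, and we omit these terms.

### 3.1 Explanation of DyadicBoost

The claims in this section are proved in Appendix A.

#### 3.1.1 Training $A$ to obtain a new hypothesis

The *record* of a round lists the vote $\beta_t(x_i)$ of every training example and whether that example is marked. Records carry little information about the past.

**Claim 4.** *There is a function $\mu\ge0$ on records, fixed before the run, with $\sum_\omega\mu(\omega)\le e^{k\Lambda^2}$ and the following property. Conditioned on any past, the next record equals $\omega$ with probability at most $\mu(\omega)$. The same $\mu$ works for records on $S$ when the algorithm is run on any subsample of $S$.*

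We use this through a *weighted union bound*. Suppose that a random choice makes each fixed sequence of $r$ records bad with probability at most $p$. Then the $r$ records that actually follow this choice are bad with probability at most
$$\sum_{\omega_1,\dots,\omega_r}\mu(\omega_1)\cdots\mu(\omega_r)\Pr[(\omega_1,\dots,\omega_r)\text{ is bad}]\le e^{k\Lambda^2r}p.\tag{2}$$

#### 3.1.2 Obtaining confidence-rated predictions

Recall that $\rho_t=\rho(h_t,D^{t-1})$. Define the multiplier of round $t$ by
$$f_t(i)=\begin{cases}\exp\big(-y_i\beta_t(x_i)+\lambda\beta_t(x_i)^2\big)&\text{if }t\le\tau(x_i),\\0&\text{otherwise.}\end{cases}$$

**Claim 5.** *In time $\tilde O(C\sqrt t)$, one can choose the confidences so that*
$$\mathbb E_{D^{t-1}}f_t\le\exp\big(-(1-\eta_0)^2\rho_t+O(1/(\Lambda t))\big).$$
*The implied constant in the exponent depends only on $\eta$.*

#### 3.1.3 Retiring points

Let $V(x)=\sum_{r\le\min\{T,\tau(x)\}}\beta_r(x)^2$. The marks track this quantity without computing it.

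**Claim 6.** *For every fixed $x$, we have $\mathbb EV(x)\le L^2\Lambda$. With probability at least $1-2e^{-\Lambda/6}$, we have $V(x)\le2L^2\Lambda$, and also $V(x)\ge L^2\Lambda/2$ if $x$ retires.*

#### 3.1.4 Updating the weights

Our basic tool estimates many sums together. Its cost can be smaller than the number of sums, because it lists only the nonzero estimates.

**Claim 7.** *Given query access to a matrix $a\in\mathbb R^{n\times\ell}$ with entries of magnitude $O(1)$, one can estimate all row sums to additive error $\alpha\le1$ in time $\tilde O\big(\sqrt{n\ell}\,(1+\|a\|_F/\alpha)\big)$. The Frobenius norm $\|a\|_F$ need not be known.*

For $s<t$, define the entrywise product
$$f_{s,t}=\prod_{r=s+1}^tf_r^{\,\theta^{\nu(r-1-s)}}.$$
In round $t$, put $\ell=\ell(t)$ and $s=t-\ell$. The table $u^t$ will approximate $w=u^sf_{s,t}$. Let $P^t$ be the normalization of $w$.

For $s<r\le t$, let $a_{i,r}=\theta^{\nu(r-1-s)}\ln f_r(i)$ if $r\le\tau(x_i)$, and $a_{i,r}=0$ otherwise. An entry of this matrix costs $O(1)$ queries. Let $z_i$ be the sum of row $i$, and obtain $\bar u$ from $u^s$ by zeroing the examples with $\tau(x_i)<t$. Then $w_i=\bar u_ie^{z_i}$. We add the fewest zero rows, of zero weight, that make the number of rows one less than a power of two.

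> **Reweight**
>
> (a) Estimate every $z_i$ to within $1$, and rank the rows by decreasing estimated weight. *Group $g$* consists of the ranks $2^g,\dots,2^{g+1}-1$.
>
> (b) For each group $g$, let $I_0$ be the group and let $\alpha_g=\sqrt{2^g/m_t}$. For $j=0,\dots,g-1$:
> - Estimate $z_i$ for all $i\in I_j$ to within $2^{-j}\alpha_g$. Let $Y_{i,j}$ be the exponential of the estimate.
> - Then pair consecutive members of $I_j$. A fresh fair coin for each pair selects the member that enters $I_{j+1}$.
>
> For the single row in $I_g$, compute $Y_{i,g}=e^{z_i}$ exactly.
>
> (c) If $J$ is the last index with $i\in I_J$, set
> $$u^t_i=\bar u_i\Big(2^JY_{i,J}-\sum_{j<J}2^jY_{i,j}\Big).$$

The coefficients in (c) sum to one. A row whose estimates are all zero therefore keeps the weight $\bar u_i$, and need not be visited.

**Claim 8.** *We have $u_i^t=w_i(1+\xi_i)$ with $|\xi_i|\le1/(8\Lambda)$. Conditioned on everything through step (a), every fixed vector $v$ satisfies*
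$$\mathbb E\exp\big(\mathbb E_{P^t}[\xi v]\big)\le\exp\big(\Lambda\,\mathbb E_{P^t}[v^2]/m_t\big).$$
*The expected cost of all the estimates is $\tilde O(\ell+\sqrt{\ell M}+\sqrt{\ell m_t}\,\|a\|_F)$.*

The next claim transfers progress made under the noisy weights back to the weights they approximate.

**Claim 9.** *With probability at least $1-Te^{-\Lambda}$, all pairs of executed rounds $t<t'\le t+\ell(t)$ satisfy*
$$\mathbb E_{P^t}\big[f_{t,t'}^{\,\theta}\big]\le e^{\Delta_t}\big(\mathbb E_{D^t}f_{t,t'}\big)^\theta,\qquad\text{where }\Delta_t=\frac{64\,\ell(t)}{\Lambda^3t}.$$

### 3.2 Proof of correctness

We prove part 1 of Theorem 2. Assume the conclusion of Claim 9, and that of Claim 6 for every training example. These hold together with probability at least $0.99$.

For $0<t-s\le\ell(s)$, define $\Phi(s,t)=\mathbb E_{D^s}f_{s,t}$. We show by induction on $t-s$ that
$$\ln\Phi(s,t)\le\sum_{r=s+1}^t\Big(-(1-\eta_0)^2\theta^{\nu(r-1-s)}\rho_r+O\big(\tfrac1{\Lambda r}\big)\Big)+\sum_{r=s+1}^{t-1}\Delta_r.\tag{3}$$

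The case $t-s=1$ is Claim 5. Otherwise, let $\ell$ be the power of two with $\ell<t-s\le2\ell$, and put $s'=s+\ell$. Since $2\ell$ divides $s$, we have $\ell(s')=\ell$. For $s'<r\le t$, we also have $\nu(r-1-s)=1+\nu(r-1-s')$. Thus $f_{s,t}=f_{s,s'}f_{s',t}^{\,\theta}$, and Claim 9 gives
$$\Phi(s,t)=\Phi(s,s')\,\mathbb E_{P^{s'}}\big[f_{s',t}^{\,\theta}\big]\le e^{\Delta_{s'}}\,\Phi(s,s')\,\Phi(s',t)^\theta.$$
The induction hypothesis applies to both intervals and yields (3).

We have $\sum_{r\le T}\ell(r)/r\le(1+\log_2T)(1+\ln T)\le\Lambda^2$. For large $c_0$, the error terms in (3) therefore sum to at most $\ln2$. Since $(1-\eta_0)^3\ge1-\eta$,
$$\Phi(0,t)\le2\exp\Big(-(1-\eta)\sum_{r\le t}\rho_r\Big).\tag{4}$$

If $\tau(x_i)\ge t$, then $f_{0,t}(i)\ge e^{-y_iF_t(x_i)}$. If $\tau=\tau(x_i)\le t$, apply (4) at time $\tau$ to obtain
$$\exp\big(-y_iF_t(x_i)+\lambda V(x_i)/2\big)\le f_{0,\tau}(i)\le2M.$$
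By Claim 6, a retired example then has margin
$$y_iF_t(x_i)\ge\lambda L^2\Lambda/4-\ln(2M)>1.$$
Hence the training error is at most $\Phi(0,t)$, which proves part 1. The same argument shows that
$$\Pr_{i\sim[M]}[y_iF_t(x_i)\le1]\le e\,\Phi(0,t).\tag{5}$$

### 3.3 Complexity Analysis

#### 3.3.1 The cost of DyadicBoost

We prove part 2 of Theorem 2, starting with the queries in the first $t$ rounds.

Step 2 costs $\tilde O(Ct^{3/2})$ in total. If Step 3 finds $n_r$ examples in round $r$, it costs $\tilde O(\sqrt{M(1+n_r)})$. Since $\sum_rn_r\le M\Lambda$, its total cost is $\tilde O(t\sqrt M+M\sqrt t)$.

Let $a^{(r)}$ be the matrix used by Reweight in round $r$. Every round belongs to at most one block of each length. By Claim 6,
$$\sum_{r\le t}\ell(r)=\tilde O(t),\qquad\mathbb E\sum_{r\le t}\|a^{(r)}\|_F^2=\tilde O(M).$$
Claim 8 and Cauchy–Schwarz bound the expected cost of Step 4 by $\tilde O(t\sqrt M+\sqrt{m_tMt})$. Each of these bounds is $\tilde O((M+kt)\sqrt t)$.

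For the time bound, store the weights at the leaves of a balanced search tree, ordered by weight. Each node stores its parent and the size and total weight of its subtree. The tree supports updates and coherent selection by rank in time $\tilde O(1)$. Controlled rotations down the tree prepare a quantum example in time $\tilde O(1)$ [15]. The path and the index can be uncomputed because the stored examples are distinct. Thus preparing the examples for $A$ takes time $\tilde O(Qt)$.

We keep a stack of changes to the table. To recover $u^{t-\ell(t)}$, undo the changes of rounds $t-1,t-2,t-4,\dots,t-\ell(t)/2$. Each change is undone at most once. A change either comes from a nonzero estimate, or zeroes a retired example. The first kind is paid for by the estimate, and the second occurs at most once per example and block length.

The sets $I_j$ are never written down. Their elements are located by following $j$ coins and then selecting by rank.

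Finally, apply Markov's inequality at $t=1,2,4,\dots,T$. With an extra logarithmic factor, all the bounds hold simultaneously with probability $0.99$. We abort if one of these budgets is exceeded. Within each doubling interval, Fact C in Appendix A.1 supplies the coins at polylogarithmic overhead. This completes the proof of Theorem 2. ∎

#### 3.3.2 Reaching error $\varepsilon$: proof of Theorem 1

We run DyadicBoost on small subsamples and combine the results through boosting by filtering [13]. As in [1, 16], amplitude amplification speeds up the filter.

**Constant error under a given distribution.** Let $P$ be a distribution on $S$. Draw $M'=\Lambda^3kT$ independent examples from $P$, and run DyadicBoost on them for $T$ rounds with $\eta=1/2$. Choose $\Lambda$ large enough for both $M$ and $M'$, and write $F$ for the final vote.

Since $\rho_t\in[0,1]$ has conditional mean at least $\rho$, we have $\mathbb E e^{-\sum_t\rho_t}\le(1-\rho/2)^T$. Here we put $\rho_t=1$ after an early halt, when all margins on the subsample already exceed $1$. If $T\ge50/\rho$, then $\sum_t\rho_t\ge20$ with probability $0.99$. By (5), a successful run then leaves at most a $1/100$ fraction of the subsample with margin at most $1$.

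A fixed sequence of records determines $F$ on all of $S$. If it has $\Pr_P[yF\le1]>1/50$, Hoeffding's inequality shows that its empirical fraction is at most $1/100$ with probability at most $e^{-M'/5000}$. Now apply (2), and apply Claim 6 to every point of $S$. For $T\ge50/\rho$, with probability at least $1/2$,
$$\Pr_P[yF(x)\le1]\le1/50\qquad\text{and}\qquad V(x_i)\le2L^2\Lambda\ \text{ for all }i\in[M].\tag{6}$$

**Testing an example.** To test $F$ at $i$, find $\tau(x_i)$ by searching for the first $\Lambda$ marks. Then estimate $F(x_i)$ to within $1/3$, using Claim 7 with one row. The test passes if the estimated margin exceeds $1/2$. It fails otherwise, or if it exceeds the time allowed by the bound on $V$ in (6).

A test costs $\tilde O(\sqrt T)$. Up to a negligible error probability, an example of nonpositive margin always fails. Under (6), an example of margin greater than $1$ passes.

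Try $T=1,2,4,\dots$, with $\tilde O(1)$ independent runs for each value. Accept the first $F$ that fails on at most a $1/20$ fraction of $\tilde O(1)$ fresh samples from $P$. Choose the repetition counts so that the error probabilities are summable over $T$. By Hoeffding's inequality, with high probability we stop at some $T=O(1/\rho)$, and the accepted $F$ has failure rate at most $1/12$ under $P$.

This procedure uses $\tilde O(k/\rho)$ samples from $P$, $\tilde O(1/\rho)$ calls to $A$, and $\tilde O(k/\rho^{3/2})$ further queries.

**Combining the votes.** Choose an odd $R=O(\log(2/\varepsilon))$ such that $(4/3)^R>K$, where $K=2R/\varepsilon$. We construct votes $F^1,\dots,F^R$ in turn.

Consider the experiment that draws $i$ uniformly from $[M]$ and tests the votes at $i$ independently. Let $b_r$ indicate that the test of $F^r$ fails, and define
$$X_0=1,\qquad X_r=\min\big\{K,\ \tfrac23(1+3b_r)X_{r-1}\big\}.$$
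We obtain $F^r$ by applying the procedure above to the distribution $P_r(i)\propto\mathbb E[1+X_{r-1}\mid i]$. If $\mathbb EX_{r-1}\le1$, then
$$\mathbb E[b_rX_{r-1}]\le\mathbb E[b_r(1+X_{r-1})]\le\tfrac1{12}\mathbb E[1+X_{r-1}]\le\tfrac16.$$
By induction, $\mathbb EX_r\le\frac23(1+\frac12)=1$ for every $r$.

If at least half of the tests fail, some $X_r$ must equal $K$, since otherwise $X_R\ge(4/3)^R>K$. By Markov's inequality, this has probability at most $R/K=\varepsilon/2$. An example misclassified by the majority of the signs of $F^1,\dots,F^R$ fails at least half of the tests with probability at least $1/2$. This majority therefore has training error at most $\varepsilon$.

To sample from $P_r$, run the experiment coherently, accept with probability $(1+X_{r-1})/(1+K)$, and apply amplitude amplification. One sample costs $\tilde O(\sqrt{K/\rho})$. Multiplying by the $\tilde O(k/\rho)$ samples gives the query bound. Preparing examples for $A$ adds $\tilde O(Q/\rho)$ time.

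**Generalization.** On any finite set, the final classifier is determined by $\tilde O(1/\rho)$ records and the parameters of the accepted runs. The count in Appendix A.2 shows that these classifiers form a class of VC-dimension $\tilde O(d/\rho)$. For a class of VC-dimension $d'$, the relative deviation bound [22] gives, with high probability,
$$\mathrm{err}\le\widehat{\mathrm{err}}+\tilde O\Big(\sqrt{\widehat{\mathrm{err}}\,d'/M}+d'/M\Big).$$
This proves the last assertion of Theorem 1. ∎

## 4 A matching lower bound

A *black-box booster* accesses $S$ and $\mathcal H$ only through queries and is not told the concept class. It outputs a classical description of a rule $G$, which predicts the label of $x$ from $x$ and the values $(h(x))_{h\in\mathcal H}$. All the algorithms in Table 1 have this form.

We prove Theorem 3 with the whole domain $[M]$ as the training set. Training error then equals generalization error under the uniform distribution. Independent examples can be simulated from this training set, so the bound applies to both notions of error.

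### 4.1 The hard instance

Set
$$T=\Big\lfloor\frac1{1152\rho}\Big\rfloor,\quad n=\lfloor C/2\rfloor,\quad N=nT,\quad M=\Big\lceil\frac{N^5}{\varepsilon^4}\Big\rceil,\quad p=700\varepsilon,\quad\chi=\min\Big\{1,\sqrt{\frac{2\ln(100M)}T}\Big\}.$$
Taking $c_*$ small makes $N/\ln M$ as large a constant as we need. We may assume that the booster makes $q\le N^2/\varepsilon$ queries, since otherwise we are done.

Draw $\sigma\in\{\pm1\}^{T\times n}$ uniformly. Then generate the data of each point $x$ independently, as follows.

1. Draw a uniform label $y$. For each $t\in[T]$, draw a uniform cell $h_t(x)=(j_t,s_t)\in[n]\times\{\pm1\}$.
2. Put $Z_\sigma=T^{-1/2}\sum_ts_t\sigma_{t,j_t}$ and $g_x=\mathbf 1[yZ_\sigma\ge1/4]$. Declare $x$ *hard* with probability $pg_x$, and *easy* otherwise.
3. For each $a\in[M]$, draw an independent sign $h'_a(x)$. The mean of $yh'_a(x)$ is $\chi$ if $x$ is easy, and $0$ if $x$ is hard.

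The learner ignores its input. It outputs a uniformly random $h'_a$ with probability $2/3$, and a uniformly random $h_t$ otherwise. Thus $Q=0$ and $d\le C+\log_2(M+T)$. Calls to the learner reveal nothing about the instance.

By Hoeffding's inequality, the following hold for all points with probability at least $0.98$: we have $yZ_\sigma/\sqrt T\ge-\chi$, and the average of $yh'_a(x)$ over $a$ is within $1/(24\sqrt T)$ of its mean.

On this event, label the cell $(j,s)$ of $h_t$ by $s\sigma_{t,j}$, and let each $h'_a$ predict its own value. The expected product of the prediction and the label is at least $\chi/3-1/(36\sqrt T)$ at an easy point. At a hard point it is at least $1/(12\sqrt T)-1/(36\sqrt T)$. Both quantities exceed $1/(24\sqrt T)$. By (1) and Jensen's inequality, the learner has edge $1/(1152T)\ge\rho$ for the class consisting of the target.

The booster therefore reaches error $\varepsilon$ with probability at least $0.65$ over the random instance.

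### 4.2 Proof of Theorem 3

Let $e_\sigma(G)$ be the probability that $G$ errs at a uniform point whose data are drawn afresh given $\sigma$. We say that $G$ *fits* $\sigma$ if $e_\sigma(G)\le20\varepsilon$.

**The output fits $\sigma$ with probability at least $0.55$.** Let $I$ be the instance, and obtain $I'$ by redrawing the data of a uniform point $x$. By the hybrid argument [5], the output distributions on $I$ and $I'$ have average total variation distance at most $2q/\sqrt M$. A rule with error at most $\varepsilon$ on $I$ has error at most $\varepsilon+1/M$ on $I'$. Moreover, $x$ is independent of $I'$. Replacing the run on $I$ by the run on $I'$ therefore gives
$$\mathbb E\big[\mathbf 1[\mathrm{err}_I(G)\le\varepsilon]\,e_\sigma(G)\big]\le\varepsilon+\frac1M+\frac{2q}{\sqrt M}\le2\varepsilon.$$
By Markov's inequality, the probability of reaching error $\varepsilon$ without fitting $\sigma$ is at most $0.1$.

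**A fixed rule fits few vectors $\sigma$.** Suppose that $\sigma$ and $\sigma'$ agree in at most $2^{-10}N$ coordinates. For uniform cells, $Z_\sigma+Z_{\sigma'}$ has second moment at most $2^{-8}$. It therefore exceeds $1/4$ in magnitude with probability at most $1/16$. Since $\mathbb EZ_\sigma^2=1$ and $\mathbb EZ_\sigma^4\le3$, the Paley–Zygmund inequality gives $\Pr[|Z_\sigma|\ge1/2]\ge3/16$.

Hence, with probability at least $1/8$, the numbers $Z_\sigma$ and $Z_{\sigma'}$ have opposite signs and magnitudes at least $1/4$. Given such cells, a point is hard with probability $p/2$ under either vector, and the labels of hard points are opposite in the two cases. Their values $h'_a(x)$ are uniform in both cases. Every rule thus satisfies
$$e_\sigma(G)+e_{\sigma'}(G)\ge p/16>40\varepsilon.$$

It follows that the set $\Sigma$ of vectors fitted by $G$ has Hamming distance at least $2^{-10}N$ from $-\Sigma$. These two sets have equal measure. On one of them, the distance to $\Sigma$ deviates from its mean by at least $2^{-11}N$. McDiarmid's inequality gives
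$$\Pr_\sigma[G\text{ fits }\sigma]\le e^{-N/2^{21}}.\tag{7}$$

**The final state is close to a small subspace.** Fix all labels, all cells $h_t(x)$, and the outputs of the learner. These are independent of $\sigma$. The remaining data depend on $\sigma$ only through $g\in\{0,1\}^M$.

Purify the remaining data, using one qubit for the type of each $x$ and one qubit for each sign $yh'_a(x)$. Start with every type easy and every sign in uniform superposition. If $g_x=1$, apply a rotation $U_x$ that makes $x$ hard with probability $p$. Then apply rotations $W_{x,a}$, controlled on $x$ being easy, that give the signs mean $\chi$. These rotations satisfy
$$\|U_x-I\|=O(\sqrt p),\qquad\|W_{x,a}-I\|=O(\chi).$$

A query is now a fixed unitary $O$ controlled on the sign qubits. Defer the booster's measurements, and undo the preparation of the data at the end. This leaves the output distribution unchanged. The resulting computation starts from a state independent of $g$, and each query is conjugated by the preparation. Call the conjugated query $O_g$.

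On a query to $h'_a(x)$, all rotations other than $U_x$ and $W_{x,a}$ cancel. Put $O'=W_{x,a}^\dagger OW_{x,a}$. Since $U_x$ commutes with $O$,
$$\|U_x^\dagger O'U_x-O'\|=\|U_x^\dagger(O'-O)U_x-(O'-O)\|\le4\|U_x-I\|\,\|W_{x,a}-I\|.$$
Queries to labels and to the $h_t$ do not depend on $g$. Hence $O_g-O_0$ is linear in $g$. It is block diagonal in the query register, so its norm is at most some $\kappa=O(\chi\sqrt p)$.

Expand the final state $\psi_g$ in the perturbation $O_g-O_0$. The terms of order $r$ have total norm at most $\binom qr\kappa^r\le(eq\kappa/r)^r$. Truncating at order $B=O(1+q\kappa)$ changes the state by at most $0.1$. The truncation is a vector-valued polynomial of degree at most $B$ in $g$. It therefore lies in a subspace of dimension at most $(M+1)^B$ that does not depend on $\sigma$.

Let $\Pi$ project onto this subspace, and let $\Pi_\sigma$ project onto the outputs that fit $\sigma$. Then
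$$\|\Pi_\sigma\psi_g\|^2\le2\operatorname{Tr}(\Pi_\sigma\Pi)+0.02.$$
By (7), $\mathbb E_\sigma\Pi_\sigma\preceq e^{-N/2^{21}}I$. Averaging over $\sigma$ and the fixed data gives
$$0.55\le2(M+1)^Be^{-N/2^{21}}+0.02.$$
Thus $B=\Omega(N/\ln M)$, and
$$q=\Omega\!\left(\frac{N}{\chi\sqrt p\,\ln M}\right)=\Omega\!\left(\frac{C}{\rho^{3/2}\sqrt\varepsilon\,\ln^{3/2}M}\right).\qquad∎$$

## 5 Conclusions

A quantum booster can keep the adaptivity and the convergence rate of RealBoost. On a large enough training set, it spends only $\tilde O(\sqrt t)$ queries per example over $t$ rounds. When $\min\{Q,d\}=\tilde O(C)$, Theorems 1 and 3 determine the black-box query complexity of boosting partitions as $\tilde\Theta(C/(\rho^{3/2}\sqrt\varepsilon))$, in the parameter range of Theorem 3.

Our lower bound does not address the term $\min\{Q,d\}$. It also uses a learner whose edge is $\rho$ in expectation, and we have not proved it for learners that attain this edge on every call. Another question is whether the time bounds can be achieved with read-only memory.

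## A Proofs

### A.1 Quantum subroutines

Uses of a unitary include uses of its inverse. Failure probabilities can be reduced at logarithmic cost.

**Fact A (Amplitude amplification and estimation [8]).** Suppose that a unitary prepares a state whose flagged part has squared norm $p$. If $p>0$, the normalized flagged part can be prepared with $O(1/\sqrt p)$ expected uses. With $O(q)$ uses, one can estimate $\arcsin\sqrt p$, and hence $\sqrt p$, to within $1/q$.

We use the following standard consequences for a string of length $n$ with $r$ ones. All the ones can be found in time $\tilde O(\sqrt{n(1+r)})$. In time $\tilde O(\sqrt n)$, one can find the first one, or estimate $r$ within a factor of two. One can also estimate $r$ to additive error $\Delta$ in time
$$\tilde O\big(1+\sqrt{n(r+\Delta)}/\Delta\big).\tag{8}$$
For this, first estimate $\sqrt r$ to within $\sqrt\Delta$, and then to within $\Theta(\Delta/\sqrt{r+\Delta})$.

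**Fact B (Multidimensional amplitude estimation [2]).** Suppose that a unitary on $\tilde O(1)$ qubits prepares $\sum_{j\in[K]}\sqrt{p_j}\,|j\rangle|\phi_j\rangle$. All the $p_j$ can be estimated to additive error $\alpha$ with $\tilde O(1/\alpha)$ uses. With QRAM, the additional time is $\tilde O(K+1/\alpha)$.

**Fact C (Simulating a random string [3, Section 3.2]).** A quantum algorithm that makes $q$ queries to a uniformly random string has the same output distribution on a $2q$-wise independent string. With QRAM, such a string can be set up in time $\tilde O(q)$ and queried in time $\tilde O(1)$.

### A.2 Proof of Claim 4 (information in a record)

Suppose first that $d\le Q$. A record assigns $\lceil\log_2|\mathcal G|\rceil+1\le\Lambda$ bits to each example. Each of these bits, as a function of the example, is the indicator of a union of cells. By Sauer's lemma, there are at most $(M+1)^{d\Lambda}\le e^{k\Lambda^2}$ possible records. Let $\mu$ be the indicator of this set.

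Now suppose that $Q<d$. The input of $A$ lies in the $Q$-th tensor power of the span of the vectors $|x_i,y_i\rangle$. On this space, $A$ is a fixed POVM $\{E_h\}$ with $\sum_h\operatorname{Tr}E_h\le M^Q$. For every input state, it outputs $h$ with probability at most $\operatorname{Tr}E_h$. Let $\mu(\omega)$ be the sum of $\operatorname{Tr}E_h$ over the hypotheses compatible with $\omega$. Each hypothesis is compatible with at most $(2|\mathcal G|)^C$ records, so
$$\sum_\omega\mu(\omega)\le M^Q(2|\mathcal G|)^C\le e^{k\Lambda^2}.$$

Both arguments apply to every distribution supported on $S$, and hence to runs on subsamples. ∎

### A.3 Proof of Claim 5 (estimating the confidences)

Put $\zeta=(\Lambda t)^{-1/2}$, $K=2C$ and $\alpha=\zeta/\sqrt K$. A quantum example and one query prepare a state whose $K$ outcome probabilities are the weights $W_{j,b}$.

**Estimating the weights.** We first estimate every $\sqrt{W_{j,b}}$ to within $\alpha$. Proceed through the scales $s=1,1/2,1/4,\dots$ while $s>\alpha^2$. We maintain that every unsettled outcome has probability at most $s$.

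At scale $s$, estimate the unsettled probabilities to within $\alpha\sqrt s/8\le s/8$. Settle those whose estimate is at least $3s/8$. The square roots of their estimates have error at most $(\alpha\sqrt s/8)/\sqrt{3s/8}\le\alpha$. The other outcomes have probability at most $s/2$. After the last scale, all unsettled outcomes receive the estimate zero.

To implement one scale, let $\sin^2\vartheta\le Ks$ be the total unsettled probability. Let $n$ be the largest odd integer not exceeding $\max\{1,(4Ks)^{-1/2}\}$. Applying $(n-1)/2$ Grover iterations multiplies every unsettled probability by the same factor
$$\Gamma=\frac{\sin^2(n\vartheta)}{\sin^2\vartheta}=\Theta(n^2).$$
If $n=1$, this factor is $1$. Otherwise $\vartheta\in[0,1/n]$, and on this interval the derivative of $\ln\Gamma$ is $O(n)$ in magnitude. For a small constant $c'$, Fact A then determines $\Gamma$ to relative error $c'n\alpha$ in time $\tilde O(1/\alpha)$.

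Use Fact B to estimate the amplified probabilities to within $c'n^2\alpha\sqrt s$, and divide by the estimate of $\Gamma$. Since $n\sqrt s\le1$, the resulting error is $O(c'\alpha\sqrt s+c'n\alpha s)=O(c'\alpha\sqrt s)$, as required. The time is
$$\tilde O\Big(K+\frac1\alpha+\frac1{n\alpha\sqrt s}\Big)=\tilde O(K/\zeta)=\tilde O(C\sqrt t).$$
We obtain estimates $\widehat W$ with $\big\|\sqrt{\widehat W}-\sqrt W\big\|_2\le\zeta$.

**Choosing the confidences.** For $\beta\in[-L,L]^C$ and $r\in\{1,2,3\}$, define
$$\Psi_r(\beta)=\sum_{j,b}W_{j,b}\big(e^{-b\beta_j+r\lambda\beta_j^2}-1\big),\qquad\|\beta\|_W^2=\sum_{j,b}W_{j,b}\beta_j^2.$$
Define $\widehat\Psi_2$ in the same way from $\widehat W$. The algorithm minimizes $\widehat\Psi_2$ over $\mathcal G^C$. This is a separate convex problem for each cell, so it takes time $\tilde O(C)$.

Write $\widehat W-W=2\sqrt W\,v+v^2$ entrywise, where $\|v\|_2\le\zeta$. Each bracket in $\Psi_2$ is $O(|\beta_j|)$ in magnitude. By Cauchy–Schwarz,
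$$|\widehat\Psi_2(\beta)-\Psi_2(\beta)|=O(\zeta\|\beta\|_W+\zeta^2)\le\lambda e^{-L}\|\beta\|_W^2+O(\zeta^2).$$
We also have $\Psi_{r+1}(\beta)-\Psi_r(\beta)\ge\lambda e^{-L}\|\beta\|_W^2$. Therefore
$$\Psi_1-O(\zeta^2)\le\widehat\Psi_2\le\Psi_3+O(\zeta^2).$$
The grid has spacing $\zeta^2$, and $\Psi_3$ is $O(1)$-Lipschitz in the maximum norm. The chosen vector thus satisfies $\Psi_1(\beta)\le\min_{[-L,L]^C}\Psi_3+O(\zeta^2)$.

To bound this minimum, consider a cell of mass $w>0$, and put $z=\frac12\ln(W_{j,+}/W_{j,-})\in[-\infty,\infty]$. The cell contributes $w(1-1/\cosh z)$ to $\rho_t$. Let $\bar z$ be $z$ clipped to $[-L,L]$. Then
$$W_{j,+}e^{-\bar z}+W_{j,-}e^{\bar z}\le w/\cosh\bar z.$$
Indeed, equality holds if $z=\bar z$, and moving more mass to the majority label decreases the left side. By the choices of $\lambda$ and $L$, the contribution of the cell to $\Psi_3$ at $\bar z$ is at most
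$$w\big((\cosh\bar z)^{-(1-\eta_0)}-1\big)\le-(1-\eta_0)\,w\Big(1-\frac1{\cosh\bar z}\Big)\le-(1-\eta_0)^2w\Big(1-\frac1{\cosh z}\Big).$$
Sum over the cells and use $\mathbb E_{D^{t-1}}f_t\le1+\Psi_1(\beta)\le e^{\Psi_1(\beta)}$. ∎

### A.4 Proof of Claim 6 (the confidence budget)

Let $n_t$ be the number of marks of $x$ through round $\min\{t,\tau(x)\}$. Let $v_t$ be the sum of $\beta_r(x)^2/L^2$ over the same rounds. The threshold $U_r$ is drawn after $\beta_r$ is chosen, so $n_t-v_t$ is a martingale. Since $n_T\le\Lambda$, this gives $\mathbb EV(x)\le L^2\Lambda$.

A Bernoulli variable $X$ of mean $p$ satisfies $\mathbb E2^X\le e^p$ and $\mathbb E2^{-X}\le e^{-p/2}$. Hence $2^{n_t}e^{-v_t}$ and $2^{-n_t}e^{v_t/2}$ are supermartingales. By Markov's inequality, with probability at least $1-2e^{-\Lambda/6}$,
$$n_T\ln2-\Lambda/6\le v_T\le2n_T\ln2+\Lambda/3.$$
The upper bound is at most $2\Lambda$. If $x$ retires, then $n_T=\Lambda$ and the lower bound is at least $\Lambda/2$. ∎

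### A.5 Proof of Claim 7 (estimating row sums)

Round the entries towards zero, to multiples of the largest power of two not exceeding $\alpha/(2\ell)$. Split the result by sign and binary digit into $O(\log(2\ell/\alpha))$ matrices of the form $\pm bX$, with $X$ Boolean. If $X$ has $N$ ones, then $b^2N\le\|a\|_F^2$. It therefore suffices to estimate the row counts $N_i$ of $X$ to within $\Delta=\tilde\Theta(\alpha/b)$, in time $\tilde O(\sqrt{n\ell}\,(1+\sqrt N/\Delta))$.

First estimate $N$ within a factor of two. If the estimate certifies that $N\le\Delta$, return zero for all rows. Otherwise $N\ge\max\{1,\Delta/4\}$.

Draw $K=\tilde O(N/\Delta)$ independent uniform ones of $X$. By Fact A, each draw costs $\tilde O(\sqrt{n\ell/N})$. With high probability, every row with $N_i>\Delta$ is hit. Rows that are not hit receive the estimate zero.

Estimate the count of each row that is hit using (8). There are at most $\min\{n,K\}$ such rows. By Cauchy–Schwarz, their total cost is
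$$\tilde O\Big(K+\frac{\sqrt{n\ell\,(N+K\Delta)}}\Delta\Big)=\tilde O\Big(\frac{\sqrt{n\ell N}}\Delta\Big),$$
where we used $N\le n\ell$. The draws obey the same bound. ∎

### A.6 Proof of Claim 8 (noise and cost of Reweight)

Fix a group $g$, and put $c_{i,j}=2^j(Y_{i,j}e^{-z_i}-1)$. Since $2^g\le M$, we have $\alpha_g\le\Lambda^{-3}$, and so $|c_{i,j}|\le2\alpha_g$. Also $c_{i,g}=0$.

For $i\in I_j$, let $s_{i,j}=-1$ if $i$ enters $I_{j+1}$, and $s_{i,j}=1$ otherwise. The coefficients in step (c) sum to one, so $u_i^t=w_i(1+\xi_i)$ with
$$\xi_i=\sum_{j<g:\ i\in I_j}s_{i,j}c_{i,j}.$$
In particular, $|\xi_i|\le2g\alpha_g\le1/(8\Lambda)$.

Write $P=P^t$. At stage $j$, the numbers $c_{i,j}$ are determined before the coins are tossed. A pair $\{i,i'\}$ contributes $\pm(P_iv_ic_{i,j}-P_{i'}v_{i'}c_{i',j})$ to $\mathbb E_P[\xi v]$, with an independent fair sign. Since $\cosh x\le e^{x^2/2}$, the conditional exponential moment of the whole stage is at most
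$$\exp\Big(4\alpha_g^2\sum_{i\in I_0}P_i^2v_i^2\Big).$$

Step (a) estimates each weight within a factor $e$. For a row $i$ in group $g$, at least $2^g$ rows therefore have weight at least $e^{-2}w_i$. This gives $P_i\le e^22^{-g}$, and hence $\alpha_g^2P_i\le e^2/m_t$. Multiply the conditional bounds over all stages and groups. As $4e^2\log_2M\le\Lambda$, we obtain the stated moment bound.

Finally, $I_j$ has $2^{g-j}$ rows and contains each row of the group with probability $2^{-j}$. Its submatrix has expected Frobenius norm at most $2^{-j/2}\|a\|_F$. By Claim 7, stage $j$ has expected cost
$$\tilde O\Big(\sqrt{2^{g-j}\ell}\,\Big(1+\frac{2^{-j/2}\|a\|_F}{2^{-j}\alpha_g}\Big)\Big)=\tilde O\big(\sqrt{\ell M}+\sqrt{\ell m_t}\,\|a\|_F\big).$$
Step (a) obeys the same bound. There are $\tilde O(1)$ stages in all, and the exact sums cost $\tilde O(\ell)$. ∎

### A.7 Proof of Claim 9 (transfer from the noisy weights)

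Fix $t$, condition on everything through step (a) of that round, and write $P=P^t$ and $\ell=\ell(t)$. First consider a fixed vector $f\ge0$. The desired inequality is homogeneous in $f$ and is trivial if $\mathbb E_Pf^\theta=0$. We may therefore assume that $\mathbb E_Pf^\theta=1$.

Let
$$\psi(x)=x-1-\frac{x^\theta-1}\theta,\qquad\kappa=\frac{1-\theta}8=\frac1{8\Lambda}.$$
We have $\psi(1)=\psi'(1)=0$ and $\psi''(x)=(1-\theta)x^{\theta-2}$. Hence $\psi(x)\ge\kappa(x-1)^2$ on $[0,2]$. By convexity, $\psi(x)\ge\kappa(x-1)$ for $x\ge2$.

Put $v=(f-1)\mathbf 1[f\le2]$. The normalization gives $\mathbb E_P[f-1]=\mathbb E_P\psi(f)$. Since $|\xi_i|\le\kappa$, the rows with $f>2$ contribute nonnegatively to the middle expression in
$$\mathbb E_P[(1+\xi)(f-1)]=\mathbb E_P[\psi(f)+\xi(f-1)]\ge\mathbb E_P[\kappa v^2+\xi v].$$

Apply Claim 8 to the vector $-(\kappa m_t/\Lambda)v$. This gives
$$\mathbb E\exp\Big(-\frac{\kappa m_t}\Lambda\,\mathbb E_P[\kappa v^2+\xi v]\Big)\le1.$$
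For any $z>0$, Markov's inequality now shows that $\mathbb E_P[\kappa v^2+\xi v]\ge-8\Lambda^2z/m_t$, except with probability $e^{-z}$. Take $z=2k\Lambda^2\ell$. Since $\mathbb E_P[1+\xi]\ge1/2$,
$$\mathbb E_{D^t}f=1+\frac{\mathbb E_P[(1+\xi)(f-1)]}{\mathbb E_P[1+\xi]}\ge1-\frac{32\,\ell}{\Lambda^3t}\ge e^{-\Delta_t}.$$
This proves the inequality for the fixed vector $f$, with failure probability at most $e^{-2k\Lambda^2\ell}$.

Under our conditioning, $f_{t,t'}$ is determined by the records of rounds $t+1,\dots,t'$. By (2), the inequality fails for some $t'\le t+\ell$ with probability at most
$$\sum_{r=1}^{\ell}e^{k\Lambda^2r}e^{-2k\Lambda^2\ell}\le e^{-\Lambda}.$$
A union bound over $t$ completes the proof. ∎
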